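# Sparse Preference Elicitation Without Designed Probes: Optimal Questions and Optimal Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized reward model describes a new user by a few active factors from a dictionary of size $K$. CS-Elicit finds these factors when the response pool contains a certified comparison for every node of a dyadic tree. With independent factor scores, such comparisons appear only among exponentially many responses. We show that a random pool of size logarithmic in $K$ suffices. The factor scores may be dependent, multimodal and heavy tailed, provided they have bounded covariance, bounded Fisher information and an available score function. For $s$ active weights of size at least $\Delta$ and an unknown user scale of at least $\beta_-$, our algorithm asks $O\big((s+(\beta_-\Delta)^{-2})\log(K/(\Delta\delta))\big)$ questions and fails with probability at most $\delta$. The costs of sparsity and noise therefore add, whereas in the earlier guarantee they multiply. In the polynomial parameter range, the numbers of questions and of candidate pairs are simultaneously optimal. We also improve the weight error from $s^{3/2}/\sqrt n$ to the optimal order $s/\sqrt n$, with no bound on the logits.

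## 1 Introduction

Personalized reward models combine shared factors with weights that belong to an individual user (Bose et al., 2025). Anonymous (2027) considers a user with at most $s$ nonzero simplex weights, each at least $\Delta$, and an unknown Bradley–Terry scale $\beta\ge\beta_-$. Theorem 2 of that paper shows that CS-Elicit recovers the support from

$$O\big(s\log K\cdot b^{-2}\log(\log K/(\Delta\delta))\big)$$

comparisons, where $b$ is the bias of one answer. For bounded contrasts, $b=O(\min\{1,\beta_-\Delta\})$. The accompanying lower bounds have order at most $s\log(K/s)$ and $(\beta_-\Delta)^{-2}\log K$, which leaves a gap of up to a factor $s$.

That theorem also needs the pool to realize a valid probe at every tree node. Its authors report that it applies in 2 of their 13 experimental settings. We ask what can be achieved with candidate pairs that are simply drawn at random.

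Our algorithm, Tie-Elicit, asks about pairs that are nearly tied under its current estimate. Near ties cancel the factors already found, so each answer carries information about all the remaining factors. Because a comparison involves two independent responses, we can control this selection using only second moments.

**Contributions.** (i) We replace probe realizability by a smoothness condition on the response distribution and improve the support and weight guarantees, while tolerating dictionary error of the same order (Theorem 1). (ii) We prove matching lower bounds on questions and candidate pairs (Theorem 2). (iii) We show that tree probes can deliver neither the smaller pool nor the smaller support count (Proposition 1).

The table assumes constant $\delta$, bounded contrasts, constant smoothness, $2\le s\le K^{0.99}$ and $2s\le1/\Delta\le K^{O(1)}$. The quantity $c_R\approx e^{-R}$ comes from the earlier assumption that logits are bounded by $R$.

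| | Anonymous (2027), Theorem 2 | This paper (optimal) |
|---|---|---|
| Support questions | $s\,(1+(\beta_-\Delta)^{-2})\log K\,\log\frac{\log K}{\Delta}$ | $Q=(s+(\beta_-\Delta)^{-2})\log K$ |
| Pool, independent factors | $\Omega(2^{K/2})$ responses | $Q/\min\{1,\sqrt s\Delta+1/\beta_-\}$ pairs |
| Questions for $\ell_1$ error $\varepsilon\to0$ | $s^3\log s/(c_R\beta_-\varepsilon)^2$ | $s^2/(\beta_-\varepsilon)^2$ |

## 2 Related Work

**Sparse recovery from binary answers.** Noisy adaptive group testing (Teo & Scarlett, 2021) and adaptive one bit sensing (Gupta et al., 2010) let the learner construct each measurement. The latter work uses this freedom to handle weights of very different sizes. Mazumdar & Sangwan (2025) obtain an additive count like ours for Gaussian designs and equal nonzero weights. We allow arbitrary weights and cannot construct measurements.

**Preference learning.** Ge et al. (2024) actively learn dense linear utilities. Yao et al. (2025) prove the squared error rate $s\log(K/s)/n$ for passive sparse preference learning with bounded logits. Recovering the support by thresholding such a bound again multiplies the costs of sparsity and noise.

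**Active learning of halfspaces.** Sampling near the current decision boundary is the margin method of Balcan et al. (2007). Its sparse versions control angular or classification error with label counts proportional to $s\,\mathrm{polylog}\,K$ (Zhang, 2018; Zhang et al., 2020; Zhang & Li, 2021). They assume log-concavity, or density bounds and subexponential tails, and they do not need a score function. Our noise term has no factor $s$.

**Techniques.** Score identities for index models are due to Stoker (1986), with sparse versions in Yang et al. (2017). Our truncation follows Catoni (2012). The rule for adapting the band and its drift analysis draw on Akimoto et al. (2018) and Blanchet et al. (2019). The ingredients we add are the estimates for near ties in Lemmas 1 and 2 and the amortized screening bound in Lemma 4.

## 3 Compositional Rewards and Random Pools

Let $f(\tau)\in\mathbb R^K$ be the factor scores of a response $\tau$, with $K\ge2$. Given the past, the answer $y\in\{-1,1\}$ to a pair $(\tau,\tau')$ satisfies

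$$\mathbb P(y=1)=\sigma(\beta\langle a,x\rangle),\qquad x=f(\tau)-f(\tau'),\qquad \sigma(z)=(1+e^{-z})^{-1}.$$

The learner has a frozen dictionary $\hat f$. Write $F=\hat f(\tau)$, $F'=\hat f(\tau')$ and $X=F-F'$. We assume $\|x-X\|_\infty\le\eta$; the error is otherwise arbitrary.

**Assumption 1 (Sparse user).** *The composition $a$ is a probability vector whose support $S$ has at most $s$ elements. Its nonzero entries are at least $\Delta$, and $\beta\ge\beta_->0$.*

This is the user model of Anonymous (2027). Since $|S|\le1/\Delta$, we take $s\Delta\le1$. Unmarked norms are Euclidean. A vector is called *sparse* if it has at most $3s$ nonzero entries.

**Assumption 2 (Smooth random pool).** *The pool is a stream of pairs in which all responses are independent with a common law. The vector $F$ has a density, and each response carries an observable vector $\psi=\psi(\tau)$ such that*

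$$\mathbb E[H(F)\psi]=\mathbb E[\nabla H(F)]\quad\text{for all bounded Lipschitz }H.\tag{1}$$

*For some $\Gamma\ge1$ and all sparse unit $z$, we have $\mathbb E\langle z,F\rangle^2\le\Gamma^2$ and $\mathbb E\langle z,\psi\rangle^2\le\Gamma^2$.*

For a weakly differentiable density $p$ with finite Fisher information, (1) is integration by parts with $\psi=-\nabla\log p(F)$. The assumption covers the following examples.

- **Correlated Gaussian factors.** If $F\sim N(0,\Sigma)$, take $\psi=\Sigma^{-1}F$ and $\Gamma^2=\max\{\|\Sigma\|,\|\Sigma^{-1}\|\}$.
- **Perturbed arbitrary factors.** Let $F=F_0+\sigma_0Z$, where $Z$ is an independent standard Gaussian and $F_0$ has a bounded second moment matrix. If $Z$ is recorded, take $\psi=Z/\sigma_0$. The law of $F_0$ may then be unknown.
- **Bounded factors.** Independent, centered, unit variance coordinates with density proportional to $\cos^2(\pi t/2t_0)$ on $[-t_0,t_0]$ give $\Gamma^2=\pi^2/3-2$ and $\|X\|_\infty<6$.

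The learner knows $s,\Delta,\beta_-$ and $\Gamma$. Throughout, $\delta\in(0,1/4]$, and the constants $C$ and $1/c$ are bounded by fixed polynomials in $\Gamma$.

### 3.1 Limits of tree probes

Anonymous (2027) calls a contrast $x$ *valid* for a nonempty proper group $G\subset[K]$ if

$$\max_{k\notin G}x_k<0<\Delta\min_{k\in G}x_k+(1-\Delta)\min_{k\notin G}x_k .$$

The canonical example is $\gamma(\mathbf 1_G-t\mathbf 1)$ with $\gamma>0$ and $t=\Delta/2$.

**Proposition 1 (Cost of tree probes).**

*(a) If the factor scores are independent, $M$ independent responses contain a valid pair for a given group with probability at most $M^22^{-K}$.*

*(b) Let $K$ and $s$ be powers of two with $2\le s\le K/4$. A strategy that recovers every admissible support with probability $3/4$, using only contrasts $\gamma(\mathbf 1_G-t\mathbf 1)$ with $G$ dyadic, $t\in\mathbb R$ and $|\gamma|\le\bar\gamma$, needs at least $4s\log(K/s)/(\beta_-\bar\gamma\Delta)^2$ questions.*

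Thus probe realizability alone cannot yield an additive count, whichever algorithm is used.

## 4 Sparse Elicitation from Near Ties

### 4.1 An identity for nearly tied pairs

Fix a unit vector $u$ and a width $h>0$. To *ask at $(u,h)$*, read pairs from the stream, keep each with probability

$$q=\exp(-|\langle u,X\rangle|/h),$$

and present the first pair kept. Write $\mathbb E_*[\cdot]=\mathbb E[q\,\cdot]/\mathbb Eq$ for expectation under this selection.

**Lemma 1 (Near ties preserve moments).** *Let $u$ be a sparse unit vector. For every $h>0$, both $\mathbb E[q\mid\tau]$ and $\mathbb E[q\mid\tau']$ are at most $\Gamma h$. Hence*

$$\mathbb E[q\langle z,X\rangle^2]\le4\Gamma^3h\|z\|^2\quad\text{for sparse }z.\tag{2}$$

*If $h\le1$, then $\mathbb Eq\ge h/(6\Gamma)$, and so $\mathbb E_*\chi\le6\Gamma^2\,\mathbb E\chi$ for every nonnegative function $\chi$ of one of the two responses.*

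Put $v=a/\|a\|$, $\nu=\|v\|_1/\beta$ and $g(t)=\tanh(t/(2\nu))$. The mean answer to a pair is then $g(\langle v,x\rangle)$. Define

$$A=\mathbb E_*[g(\langle v,X\rangle)\operatorname{sgn}\langle u,X\rangle],\qquad B=\mathbb E_*[g(\langle v,X\rangle)\psi(\tau)],\qquad \kappa=\mathbb E_*g'(\langle v,X\rangle).$$

**Lemma 2 (Linear information from near ties).** *There is $D\ge1$, polynomial in $\Gamma$, with the following property. Let $u\ge0$ be a unit vector with at most $s+1$ nonzero entries, let $h\le1$, and put $r=h+\|u-v\|+\nu$. Then*

$$Au+hB=h\kappa v,\qquad \frac1{Dr}\le\kappa\le\frac Dr.\tag{3}$$

*For sparse unit $z$, we have $\mathbb E_*\langle z,\psi\rangle^2\le D^2$. The means of $y\operatorname{sgn}\langle u,X\rangle$ and $y\langle z,\psi\rangle$ differ from $A$ and $\langle z,B\rangle$, respectively, by at most $D\kappa\eta\|v\|_1$.*

If $u_j=0$, then $B_j=\kappa v_j$. Each answer therefore measures every undiscovered factor, with a gain $\kappa$ that grows as the estimate improves.

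### 4.2 Tie-Elicit and its guarantees

For a resolution $\theta\le1/s$, let $n_\theta=s+(\beta_-\theta)^{-2}$. Let $w_\theta$ be the smallest integer power of two that is at least $\min\{1,\sqrt s\,\theta+1/\beta_-\}$.

For a batch of questions at $(u,h)$, let $\hat A$ and $\hat B$ be the averages of $y\operatorname{sgn}\langle u,X\rangle$ and $y\psi(\tau)$. Given a working set $T$, put

$$m=\hat Au+h\hat B_T .$$

Here the subscript $T$ sets all other coordinates to zero. We write $m_+$ for the coordinatewise positive part and $\operatorname{clip}$ for truncation to $[-1,1]$.

**Algorithm 1: Tie-Elicit**

**Track$(T,\theta,n,N)$.** Start with $h=1$ and $u=e_k$ for some $k\in T$. For rounds $i=1,\dots,N$:

1. Store the state $(T_i,u_i,h_i)=(T,u,h)$. Ask $n$ questions at $(u,h)$ and compute $m$.
2. If $\|m_+\|\ge1/(8D)$ and $\|\hat B_T\|\le2D$, *move*: set $u\leftarrow m_+/\|m_+\|$ and $h\leftarrow\max\{h/2,w_\theta\}$. Otherwise set $h\leftarrow\min\{2h,1\}$.
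3. *(Support stage only.)* Let $\ell=\log(8KN^2/\delta)$. For each $j\notin T$ and each interval $I$ of rounds ending at $i$, compute
$$W_{I,j}=\sum_{\text{questions in }I}\operatorname{clip}\big(\lambda_I\,y\,\psi_j(\tau)\big),\qquad \lambda_I=D^{-1}\sqrt{\ell/(n|I|)}.$$
Insert into $T$ those $j$ with $\max_IW_{I,j}>4\ell$, in decreasing order of this maximum, as long as $|T|\le s$.

**Replay$(\theta,R)$.** Repeat the following $R$ times, with $R$ rounded up to an odd integer. Draw $i\in[N]$ uniformly, ask $\lceil Cn_\theta\rceil$ new questions at $(u_i,h_i)$, and compute $\tilde a=m/\mathbf 1^\top m$ using the final $T$. Set $\tilde a=0$ if the denominator vanishes. Return the coordinatewise median of these vectors.

**Support stage.** Run Track with $T=\{1\}$, $\theta=\Delta$, $n=\lceil Cn_\Delta\rceil$ and $N=\lceil C\log(K/(w_\Delta\delta))\rceil$. Let $\hat S$ contain the coordinates where Replay$(\Delta,C\log(K/\delta))$ exceeds $\Delta/2$.

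**Weight stage.** Run Track with $T=\hat S$, $\theta=\varepsilon/s$, $n=\lceil Cs\rceil$ and $N=\lceil C\log(1/(w_\theta\delta))\rceil$. Let $\hat a$ be a probability vector on $\hat S$ nearest in $\ell_1$ to Replay$(\theta,C\log(1/\delta))$.

**Theorem 1 (Elicitation from a random pool).** *Let Assumptions 1 and 2 hold.*

***(i) Support recovery.*** *If $\eta\le c\Delta$, the support stage asks at most*

$$Q=C\Big(s+\frac1{(\beta_-\Delta)^2}\Big)\log\frac K{w_\Delta\delta}$$

*questions, where $w_\Delta\ge\Delta$. With probability at least $1-\delta$, it returns $\hat S=S$ and reads at most $CQ/w_\Delta$ pairs.*

***(ii) Weight recovery.*** *Let $\varepsilon\in(0,1]$, $\eta\le c\varepsilon/s$ and $\hat S=S$. With probability at least $1-\delta$, the weight stage achieves $\|\hat a-a\|_1\le\varepsilon$. Its number of questions is at most*

$$C\Big(s\log\frac s{\varepsilon\delta}+\frac{s^2}{(\beta_-\varepsilon)^2}\log\frac1\delta\Big).$$

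*No pair is asked twice, and no upper bound on $\beta$ is needed. The running time is polynomial in $K$ and the number of pairs read.*

**Theorem 2 (Lower bounds).** *Let $2\le s\le K/4$, $s\Delta\le1/2$ and $\eta=0$. Consider adaptive randomized strategies with a fixed budget that succeed with probability $1-\delta$ for every user satisfying Assumption 1.*

***(i) Support questions.*** *On any pool with $\|x\|_\infty\le\bar\gamma$, the number of questions needed for support recovery is at least*

$$\max\Big\{\frac s8\log\frac Ks,\ \frac{\log((K-1)/\delta)}{2(\beta_-\bar\gamma\Delta)^2}\Big\}.$$

***(ii) Weight questions.*** *On any such pool, $\ell_1$ error $\varepsilon\le1/30$ requires $s^2/(150\beta_-\bar\gamma\varepsilon)^2$ questions, even when $S$ is known.*

***(iii) Candidate pairs.*** *For every law satisfying Assumption 2, support recovery from $M$ independent pairs, each asked at most once, requires*

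$$M\ge\frac c{w_\Delta}\Big(s\log\frac Ks+\frac{\log(K/\delta)}{(\beta_-\Delta)^2}\Big).$$

The first term in (i) is the counting bound of Anonymous (2027). The second sharpens that paper's information bound by removing $c_R$ and adding the dependence on $\delta$.

Suppose also that $\Gamma$ is constant, that $s\le K^{0.99}$, and that $1/\delta$ and $\min\{\beta_-,1/\Delta\}$ are at most polynomial in $K$. The bounded example of Section 3 then attains the best question count of any bounded pool, up to constants. In this range the algorithm also reads only a constant factor more pairs than would be needed if the user answered all of them.

**Remark 1 (Estimated scores).** Suppose the algorithm uses $\hat\psi$ with $\mathbb E\langle z,\hat\psi-\psi\rangle^2\le\eta_\psi^2\le1$ for sparse unit $z$. Lemma 1 bounds the extra bias by $C\eta_\psi$, and (3) gives $\kappa\|v\|_1\ge c\min\{1,\beta_-\}$. After enlarging $D$, Theorem 1 holds with $\eta+\eta_\psi/\min\{1,\beta_-\}$ in place of $\eta$.

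## 5 Conclusion

Near ties in a small random pool identify a sparse user as efficiently as the best designed bounded comparisons. Assumption 2 replaces probe realizability but is not implied by it: it excludes discrete factor scores and requires access to $\psi$ or an estimate of it. Unlike CS-Elicit, the algorithm takes the sparsity bound as an input. We have not optimized the dependence on $\Gamma$. The pool lower bound does not cover strategies that repeat pairs or recombine their responses.

## A Proofs for Nearly Tied Pairs

*Proof of Lemma 1.* Fix $\tau'$ and let $H(F)=\int_0^{\langle u,F-F'\rangle}e^{-|t|/h}dt$. Then $|H|\le h$ and $\langle u,\nabla H\rangle=q$. By (1),

$$\mathbb E[q\mid\tau']=\mathbb E[H\langle u,\psi\rangle\mid\tau']\le\Gamma h .$$

The bound given $\tau$ follows by symmetry. Together they give (2), since $\langle z,X\rangle^2\le2\langle z,F\rangle^2+2\langle z,F'\rangle^2$.

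Because $F$ and $F'$ are independent copies,

$$\mathbb Ee^{\mathrm i\langle z,X\rangle}=|\mathbb Ee^{\mathrm i\langle z,F\rangle}|^2\ge0\quad\text{for all }z.\tag{4}$$

For an independent standard Cauchy variable $Y$, we have $q=\mathbb E_Ye^{\mathrm iY\langle u,X\rangle/h}$. Also $\mathbb E\cos(t\langle u,X\rangle)\ge1-t^2\Gamma^2\ge3/4$ when $|t|\le1/(2\Gamma)$. The event $|Y|\le h/(2\Gamma)$ has probability at least $h/(4\Gamma)$ for $h\le1$. By (4), all other values of $Y$ contribute nonnegatively. Hence $\mathbb Eq\ge3h/(16\Gamma)\ge h/(6\Gamma)$. ∎

*Proof of Lemma 2.* **Identity.** Fix $\tau'$ and apply (1) to $H(F)=q\,g(\langle v,X\rangle)$. Its gradient is $qg'v-qg\operatorname{sgn}\langle u,X\rangle\,u/h$ almost everywhere. Averaging over $\tau'$ and dividing by $\mathbb Eq$ gives $B=\kappa v-Au/h$. The second moment bound follows from Lemma 1.

**Lower bound on $\kappa$.** The function $g'/2$ is the logistic density of scale $\nu$. Its characteristic function is $\varphi(t)=\pi\nu t/\sinh(\pi\nu t)>0$. Fourier inversion gives

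$$\kappa=\frac1\pi\int\varphi(t)\,\mathbb E_*\cos(t\langle v,X\rangle)\,dt .$$

The integrand is nonnegative by (4), since $\mathbb E[qe^{\mathrm it\langle v,X\rangle}]=\mathbb E_Y\mathbb Ee^{\mathrm i\langle tv+Yu/h,X\rangle}$.

The inequality $|t|e^{-|t|/h}\le he^{-|t|/(2h)}$ and Lemma 1 give $\mathbb E_*|\langle u,X\rangle|\le12\Gamma^2h$. Lemma 1 also gives $\mathbb E_*|\langle v-u,X\rangle|\le C\|v-u\|$. Thus $\mathbb E_*|\langle v,X\rangle|\le Cr$. Both factors in the integrand are therefore at least $1/2$ for $|t|\le c/r$, which proves $\kappa\ge c/r$.

**Upper bound and bias.** Let $\chi(\tau)$ be either $1$ or $|\langle z,\psi(\tau)\rangle|$. For a fixed shift $t$, put $\tilde g=g(\langle v,X\rangle+t)$ and $\tilde\kappa=\mathbb E_*[\chi\,g'(\langle v,X\rangle+t)]$. Apply (1) to the second response, with $\tau$ fixed. This gives

$$\tilde\kappa v=\tilde Au/h-\tilde B,\qquad \tilde A=\mathbb E_*[\chi\tilde g\operatorname{sgn}\langle u,X\rangle],\quad \tilde B=\mathbb E_*[\chi\tilde g\,\psi(\tau')].$$

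By Cauchy–Schwarz and Lemma 1, $|\tilde A|\le C$ and $|\langle z',\tilde B\rangle|\le C\|z'\|$ for sparse $z'$. We obtain three bounds.

- The inner product with $v$ gives $\tilde\kappa h\le C$.
- The inner product with $z'=v-\langle u,v\rangle u$ gives $\tilde\kappa\|z'\|\le C$. Since $\langle u,v\rangle\ge0$, we have $\|z'\|^2\ge\|u-v\|^2/2$.
- The inequality $g'\le1/(2\nu)$ gives $\tilde\kappa\nu\le C$.

Hence $\tilde\kappa\le C/r$, uniformly in $t$. The case $\chi=1$, $t=0$ completes (3).

Finally, $|\langle v,x-X\rangle|\le\eta\|v\|_1$, so

$$|g(\langle v,x\rangle)-g(\langle v,X\rangle)|\le\int_{|t|\le\eta\|v\|_1}g'(\langle v,X\rangle+t)\,dt .$$

Multiply by $\chi$ and take expectations. Each bias is at most $C\eta\|v\|_1/r\le C\kappa\eta\|v\|_1$. ∎

## B Proofs of the Elicitation Guarantees

Fix a resolution $\theta\le1/s$ with $\eta\le c\theta$, and put $\omega=\nu+w_\theta$. Since $1\le\|v\|_1\le\sqrt s$,

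$$\theta\|v\|_1\le w_\theta,\qquad \omega\le\|v\|_1\big(3/\beta_-+2\sqrt s\,\theta\big)\le4\theta\|v\|_1\sqrt{n_\theta}.\tag{5}$$

The vector $u$ is always nonnegative and supported on $T$, and $|T|\le s+1$. Lemma 2 therefore applies to every batch. With $\alpha=\hat A-A$ and $z=\hat B_T-B_T$, identity (3) gives

$$m=h\kappa v_T+\alpha u+hz=(h\kappa+\alpha)v+\alpha(u-v)+hz-h\kappa v_{T^c}.\tag{6}$$

### B.1 The band follows the undiscovered mass

For round $i$, define

$$\rho_i=\|v_{T_i^c}\|,\qquad \phi_i=\min\{1,\rho_i+\omega\},\qquad d_i=\max\{\|u_i-v\|,\phi_i\},\qquad \Phi_i=\max\{h_i,d_i^2/h_i\}.$$

Call the round *settled* if $\Phi_i\le L\phi_i$, for a constant $L$ chosen below. In a settled round, $\phi_i/L\le h_i\le L\phi_i$ and $d_i\le L\phi_i$. Hence

$$\|u_i-v\|\le L^2h_i,\qquad \kappa_i\ge c/(\rho_i+\omega).\tag{7}$$

**Lemma 3 (Tracking).** *In either stage, with probability at least $1-\delta/4$, at most $N/100$ rounds are unsettled.*

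*Proof.* Let $c_1=1/(600D^3)$ and $L_0=256D^4/c_1$. Call a round *accurate* if $|\alpha|\le c_1$ and $\|z\|\le c_1$. In Steps 1 and 2 we drop the round index, hold $\phi$ fixed, and use primes for updated values. We use the elementary inequality

$$\Big\|\frac p{\|p\|}-p_0\Big\|\le\frac{2\|p-\lambda p_0\|}{\|p\|}\qquad(p\ne0,\ \|p_0\|=1,\ \lambda\ge0).\tag{8}$$

*Step 1 (bounded increase).* The positive part is 1-Lipschitz, so a move has $\|m_+-\hat A_+u\|\le2Dh$. By (8), $\|u'-u\|\le32D^2h$. Since $h/2\le h'\le2h$, every round satisfies $\Phi'\le2^J\Phi$, where $2^J=4100D^4$. Set $L=2^{J+1}L_0$.

*Step 2 (progress).* We show that an accurate round with $\Phi>L_0\phi$ has $\Phi'\le\Phi/2$. Put $\lambda=(h\kappa+\alpha)_+$. From (6) and $h\kappa\le D$,

$$\|m_+\|\le h\kappa+2c_1,\qquad \|m_+-\lambda v\|\le c_1(\|u-v\|+h)+D\rho.\tag{9}$$

Suppose the algorithm moves. Then $h\kappa\ge1/(16D)$, so (3) gives $r\le16D^2h$. Since $\rho\le\|u-v\|$ and $w_\theta\le h$, we have $d\le r$, and therefore $\Phi\le256D^4h$. It follows that $\phi<c_1h<1$, so $\rho+\omega<c_1h$. By (8) and (9),

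$$\|u'-v\|\le16D(16D^2+D)c_1h\le h/2 .$$

Also $h'=h/2$, because $w_\theta<c_1h$. Thus $\Phi'=h/2\le\Phi/2$.

Suppose the algorithm does not move. Accuracy gives $\|\hat B_T\|\le D+c_1\le2D$, so $\|m_+\|<1/(8D)$. If $d\le2h$, then $\Phi\le4h$, so again $\rho+\omega<c_1h$ and $r\le4h$. Then (3) and (9) give $\|m_+\|\ge1/(4D)-5Dc_1>1/(8D)$, a contradiction. Hence $2h<d\le\sqrt2$. As $h$ is a power of two, $h'=2h$, and $\Phi'=d^2/(2h)=\Phi/2$.

*Step 3 (counting).* Put $\Psi_i=(\log_2(\Phi_i/(L_0\phi_i))-J)_+$. A round is unsettled exactly when $\Psi_i>1$. With $\phi$ fixed, Steps 1 and 2 show that an accurate round never increases $\Psi$, and lowers it by at least one if the round is unsettled. Any other round increases it by at most $J$.

Replacing $\phi_i$ by $\phi_{i+1}\le\phi_i$ adds at most $\log_2(\phi_i/\phi_{i+1})$. Since $\Phi_1\le2$ and $\phi_i\ge w_\theta$, telescoping gives

$$\#\{\text{unsettled}\}\le\log_2(2/w_\theta)+(J+1)\,\#\{\text{inaccurate}\}.$$

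By Lemma 2 and (5), the conditional means of $\alpha$ and $z$ have norm at most $D^2\eta/\theta\le c_1/2$. Their total variance is at most $(s+2)D^2/n$. For $n\ge Cs$, Chebyshev's inequality bounds the conditional probability of an inaccurate round by $p_0=1/(400(J+1))$.

By the Chernoff bound, at most $2p_0N$ rounds are inaccurate, except with probability $e^{-p_0N/3}$. Our choice of $N$ makes this probability at most $\delta/4$ and ensures $\log_2(2/w_\theta)\le N/200$. ∎

### B.2 Amortized discovery of the support

Call round $i$ *ready* if it is settled and $S\subseteq T_i$.

**Lemma 4 (Screening).** *In the support stage, with probability at least $1-\delta/2$, at least $0.95N$ rounds are ready.*

*Proof. Step 1 (concentration).* Fix an interval $I$ and a coordinate $j$. Let $\mu_t$ be the conditional mean of $y\psi_j$ for question $t$. We have $e^{\operatorname{clip}(x)}\le1+x+x^2$ for all real $x$, and $\lambda_I^2D^2n|I|=\ell$. Iterating conditional expectations gives

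$$\mathbb E\exp\Big(\pm\Big(W_{I,j}-\lambda_I\sum_t\mu_t\Big)\Big)\le e^{\ell}.$$

By Markov's inequality and a union bound, all these deviations are at most $2\ell$, except with probability $2KN^2e^{-\ell}=\delta/4$. Assume this event and the event of Lemma 3.

Let $v_*=\Delta\|v\|_1\le\min_{k\in S}v_k$ and $V_I=\lambda_In\sum_{i\in I}\kappa_i$. If $j\notin T$ throughout $I$, then $u_j=0$ and $B_j=\kappa v_j$ in those rounds. For $\eta\le\Delta/(8D)$, Lemma 2 yields

$$|W_{I,j}-V_Iv_j|\le V_Iv_*/8+2\ell.\tag{10}$$

*Step 2 (active factors enter first).* Suppose an inactive $j$ has $W_{I,j}>4\ell$. Then (10) gives $V_Iv_*>16\ell$, and every active $k\notin T$ satisfies

$$W_{I,k}\ge\tfrac78V_Iv_*-2\ell>\tfrac18V_Iv_*+2\ell\ge W_{I,j}.$$

Thus $T\subseteq S\cup\{1\}$ until all of $S$ has entered, and the size limit never blocks an active factor. By (10), an active $k$ that remains outside $T$ after the screening at the end of $I$ must satisfy

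$$V_Iv_k<7\ell.\tag{11}$$

*Step 3 (amortization).* The rounds with $S\not\subseteq T_i$ form an initial segment. Divide it into maximal blocks on which $\lceil\log_2\max\{\rho_i,\omega\}\rceil$ is constant. There are at most $\log_2(2/w_\Delta)\le N/100$ blocks.

For block $p$, let $U_p\ne\emptyset$ be the set $S\setminus T_i$ at its last round, and let $I_p$ be the block without that round. Put $\varrho_p=\|v_{U_p}\|$ and $t_p=\max_{k\in U_p}v_k$. Throughout the block, $\rho_i+\omega\le4\max\{\varrho_p,\omega\}$.

If $I_p$ is nonempty and at least half of its rounds are settled, (7) gives $V_{I_p}\ge c\sqrt{\ell n|I_p|}/\max\{\varrho_p,\omega\}$. Then (11) implies

$$n|I_p|\le C\ell\max\{\varrho_p,\omega\}^2/t_p^2.\tag{12}$$

Only the last block can have $\varrho_p\le\omega$. For it, $\omega^2/t_p^2\le\omega^2/v_*^2\le16n_\Delta$ by (5).

If $\varrho_p>\omega$, then $\varrho_{p+2}\le\varrho_p/2$, where sets beyond the last block are empty. Consequently

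$$\tfrac34\varrho_p^2\le\|v_{U_p\setminus U_{p+2}}\|^2\le|U_p\setminus U_{p+2}|\,t_p^2 .$$

Each factor lies in at most two of the sets $U_p\setminus U_{p+2}$. The ratios $\varrho_p^2/t_p^2$ over these blocks therefore sum to at most $8s/3$.

The intervals covered by (12) thus have total length at most $C\ell n_\Delta/n$. Since $\ell\le3N$, this is at most $N/100$ when $n/n_\Delta$ is a large enough constant. The other intervals have total length at most $2N/100$ by Lemma 3. Adding the last round of each block, at most $4N/100$ rounds have $S\not\subseteq T_i$. At most $N/100$ further rounds are unsettled. ∎

### B.3 Replay and the full guarantee

**Lemma 5 (One replay).** *For a replay of a ready round and any fixed $k\in T$, with probability at least $0.9$,*

$$|\tilde a_k-a_k|\le(\theta+a_k)/8\qquad\text{and}\qquad\|\tilde a-a\|_1\le s\theta/8 .$$

*Proof.* Let $n'$ be the batch size and $\Lambda=h\kappa\|v\|_1$. Since $S\subseteq T$, equation (6) reads $m=(h\kappa+\alpha)v+\xi$, where $\xi=\alpha(u-v)+hz$ is supported on $T$.

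By Lemma 2, the root mean squares of $\alpha$ and of each $z_j$ are at most $C(n'^{-1/2}+\kappa\eta\|v\|_1)$. Equations (5) and (7) give $\kappa\theta\|v\|_1\ge c/\sqrt{n_\theta}$. These root mean squares are therefore at most $c_2\kappa\theta\|v\|_1\le c_2h\kappa$. Here $c_2$ can be made as small as required by the constants in $n'\ge Cn_\theta$ and $\eta\le c\theta$.

By (7), $\mathbb E|\xi_j|\le(L^2+1)c_2\theta\Lambda$ for each $j\in T$. Markov's inequality shows that, with probability at least $0.9$,

$$|\alpha|\le h\kappa/4,\qquad|\xi_k|\le\theta\Lambda/16,\qquad\|\xi\|_1\le s\theta\Lambda/32 .$$

Since $s\theta\le1$, this gives $\mathbf 1^\top m\ge\Lambda/2$. Both claims follow from $\tilde a-a=(\xi-a\mathbf 1^\top\xi)/\mathbf 1^\top m$. ∎

*Proof of Theorem 1.* At least $0.95N$ rounds are ready on the event of Lemma 4 in the support stage, and on the event of Lemma 3 in the weight stage. Condition on such a run of Track. The replays are independent. For fixed $k$, each satisfies the bounds of Lemma 5 with probability above $0.85$. By Hoeffding's inequality, at least $3R/4$ do so, except with probability $e^{-R/50}$.

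(i) Take a union bound over $k\in T$, at a cost of $\delta/4$. The median is then at most $\Delta/8$ off $S$ and at least $3\Delta/4$ on $S$, so $\hat S=S$. The number of questions is $Q_0=nN+R\lceil Cn_\Delta\rceil\le Q$.

By Lemma 1, each pair read is kept with conditional probability at least $w_\Delta/(6\Gamma)$. Hence $\lceil12\Gamma Q_0/w_\Delta\rceil$ pairs suffice, except with probability $e^{-Q_0/4}\le\delta/4$. The total failure probability is at most $\delta$.

(ii) With probability at least $1-\delta$, at least $3R/4$ replays have $\ell_1$ error at most $\varepsilon/8$. In each coordinate, at least $R/4$ of these replays have error no smaller than that of the median. Summing over coordinates bounds the median's $\ell_1$ error by $\varepsilon/2$. Projection at most doubles it. The question count follows from $1/w_\theta\le\sqrt s/\varepsilon$ and $n_\theta=s+s^2/(\beta_-\varepsilon)^2$. ∎

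## C Proofs of the Lower Bounds

Take $\beta=\beta_-$. Since $\sigma'\le1/4$, two answers with logits $z,z'$ have relative entropy at most $(z-z')^2/8$.

*Proof of Theorem 2.* We use two families of users.

**First family.** Draw $U\subseteq\{2,\dots,K\}$ uniformly among sets of size $s-1$, and set $a=(1-(s-1)\Delta)e_1+\Delta\mathbf 1_U$. There are at least $(K/s)^{s-1}\ge4$ choices. By Fano's inequality, the mutual information between $U$ and the observations is at least

$$\tfrac34\log\tbinom{K-1}{s-1}-\log2\ge\tfrac s8\log(K/s).\tag{13}$$

**Second family.** Let $P_1$ be the law of the observations under $a=e_1$, and let $P_j$ be their law under $a=(1-\Delta)e_1+\Delta e_j$. For some $j\ge2$, the output $\{1,j\}$ has $P_1$ probability at most $\delta/(K-1)$. Its $P_j$ probability is at least $3/4$. Data processing gives

$$\mathrm{KL}(P_j\|P_1)\ge\tfrac34\log\tfrac{K-1}\delta-\log2\ge\tfrac14\log\tfrac{K-1}\delta.\tag{14}$$

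**(i)** An answer contributes at most $\log2<1$ to (13). It contributes at most $(2\beta\bar\gamma\Delta)^2/8$ to (14). The chain rule gives both bounds.

**(ii)** We use Assouad's method. Put $s'=\lfloor s/2\rfloor\ge s/3$ and $t=5\varepsilon/s'\le1/(2s)$. Start from equal weights on $[s]$. Perturb $s'$ disjoint coordinate pairs by $\pm(t,-t)$, with independent uniform signs. All resulting users are admissible.

With $n$ questions, changing one sign gives relative entropy at most $2n(\beta\bar\gamma t)^2$. If this is at most $1/50$, Pinsker's inequality shows that any guess of that sign fails with probability at least $0.45$.

Now guess each sign by comparing the two estimated weights. A wrong guess costs at least $2t$ in $\ell_1$. The assumed guarantee bounds the expected number of wrong guesses by $\varepsilon/(2t)+s'/4=0.35s'$, a contradiction. Therefore $n>(10\beta\bar\gamma t)^{-2}\ge s^2/(150\beta\bar\gamma\varepsilon)^2$.

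**(iii)** Reveal one answer for each of the $M$ pairs, and write $w=w_\Delta$.

For the second family, the relative entropy of an answer is at most $(z-z')(\sigma(z)-\sigma(z'))$. Put $a^t=e_1+t\Delta(e_j-e_1)$, so that $\|a^t\|\ge1/2$ for $t\in[0,1]$. Since $\sigma'(z)\le e^{-|z|}$, one pair contributes at most

$$(\beta\Delta)^2\int_0^1\mathbb E\big[(X_j-X_1)^2e^{-\beta|\langle a^t,X\rangle|}\big]dt\le C(\beta\Delta)^2\min\{1,1/\beta\}\le C(\beta\Delta)^2w .$$

The first inequality uses (2) when $\beta\ge1$ and the second moment bound otherwise. By (14), $M\ge c\log(K/\delta)/((\beta\Delta)^2w)$.

For the first family, the mutual information is at most $M$ times the conditional entropy of $y$ given $X$. By (13), it suffices to bound this entropy by $Cw$. This is immediate if $w=1$, so assume $w<1$, in which case $w\ge\sqrt s\Delta+1/\beta$.

Write $y=\operatorname{sgn}(a_1X_1+Z)$, where $a_1\ge1/2$, $Z=\Delta\sum_{j\in U}X_j+\zeta/\beta$, and $\zeta$ is an independent standard logistic variable. Lemma 1 with $u=e_1$ and $h=2t$ gives

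$$\mathbb P(|X_1|\le2t)\le Ct,\qquad\mathbb E\big[Z^2\mathbf 1\{|X_1|\le2t\}\big]\le Ctw^2 .$$

Consider the shell $t<|X_1|\le2t$, whose probability is $p_t\le Ct$. On it, $y\ne\operatorname{sgn}X_1$ forces $|Z|\ge t/2$. The probability $p'_t$ of lying in the shell and disagreeing is thus at most $Cw^2/t$.

The binary entropy of $p$ is at most $Cp^{3/4}$. Conditioning only on the shell and on $\operatorname{sgn}X_1$, the shell therefore contributes at most

$$Cp_t^{1/4}(p'_t)^{3/4}\le Cw^{3/2}t^{-1/2}.$$

The sum over $t=w,2w,4w,\dots$ is at most $Cw$. The remaining region $|X_1|\le w$ also contributes at most $Cw$. Hence $M\ge cs\log(K/s)/w$. Averaging the two bounds on $M$ proves (iii). ∎

*Proof of Proposition 1.* (a) A valid contrast is positive on $G$ and negative elsewhere. The coordinates of a random contrast are independent and symmetric, so this pattern has probability at most $2^{-K}$. There are fewer than $M^2$ ordered pairs.

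(b) Divide $[K]$ into $s$ equal dyadic blocks. Give coordinate 1 the weight $1-(s-1)\Delta$. In each other block, give weight $\Delta$ to an independent uniform coordinate. As in (13), recovery requires mutual information at least $\frac s8\log(K/s)$.

A dyadic group is either a union of blocks or a subset of one block. Across the family, the logit of any allowed question therefore lies in an interval of length $\beta\bar\gamma\Delta$. Comparing with the midpoint of this interval bounds the conditional information in each answer by $(\beta\bar\gamma\Delta)^2/32$. The chain rule completes the proof. ∎
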